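# Learning Weak Global Probabilistic Explanations: Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A global probabilistic explanation summarizes a black-box classifier by $k$ features that determine its predictions as often as possible. When the classifier relies on many features, the best such set improves on the empty one only by a small gain $\gamma$. We determine how many membership queries are needed to recover half of this gain under product distributions with alphabet size $c$. For $\gamma\le e^{-Ck}$, the answer is
$$\frac1\gamma\,\min\Big\{\sqrt c,\ \Big(\frac{\ln(1/\gamma)}{k}\Big)^2\Big\}^{k},$$
up to a factor $2^{O(k)}$ and logarithmic factors of fixed degree. Our main contribution is the lower bound, which holds for all adaptive algorithms under the uniform distribution. For fixed $c,k$ and small $\gamma$, it is $\Omega(c^{k/2}/\gamma)$ with an absolute constant, and random examples nearly attain it. The same construction gives new lower bounds for tolerant junta testing at high precision.

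## 1 Introduction

An explanation of a classifier must be short enough to read and cheap enough to find. When the model is a black box, the natural measure of cost is the number of predictions that the explainer requests.

We study this cost for *global probabilistic explanations* [1, 2]. Given a binary classifier $f$ on $d$ features and a distribution $\mathcal D$, the relevance of a feature set $K$ is
$$\mathsf{rel}(K)=\mathbb P_{x\sim\mathcal D,\ z\sim\mathcal D(\cdot\mid z_K=x_K)}[f(x)=f(z)].$$
For product distributions with alphabets of size at most $c$, Koriche and Bounia [1] find a set of at most $k$ features whose relevance is within $\epsilon$ of optimal. Their spectral explainer makes about $d\,c^{2k}/\epsilon^4$ queries.

They name this cost as a limitation. They also report that with around sixty features their guarantee becomes trivial, because no explanation beats the empty set by $\epsilon$. Consider, for example, a fraud detector that combines hundreds of signals. Three features say little about its decisions, but an auditor may still want the three that say the most. The relevant quantity is then
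$$\mathsf{gain}(K)=2\big(\mathsf{rel}(K)-\mathsf{rel}(\varnothing)\big).$$
If the optimal gain is $\gamma$, the theorem of [1] secures half of it with $\epsilon=\gamma/4$, hence with about $d\,(c^{k/2}/\gamma)^4$ queries.

How far can this be reduced? Random examples suffice in number about $c^{k/2}/\gamma$, where $c^{k/2}$ is the birthday cost of finding examples that agree on $K$. Membership queries can create such agreements deliberately, so one might expect them to remove this factor.

We show that they cannot. If $\ln(1/\gamma)\ge Ck^2c^{1/4}$, every explainer needs $\Omega(c^{k/2}/\gamma)$ queries (Theorem 1). Apart from its dependence on $d$, the bound of [1] can therefore be lowered to its fourth root and no further.

We also locate the point where the alphabet stops mattering. The cost grows with $c$ until $c$ is of order $(\ln(1/\gamma)/k)^4$, and then saturates (Theorem 2 and Corollary 2). For fixed $k$ and unrestricted alphabets, a factor $\ln^{2k}(1/\gamma)$ on top of $1/\gamma$ is unavoidable.

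## 2 Related Work

The explainer of [1] builds on the search for large Fourier coefficients [3] and on agnostic junta learning [4]. On the uniform Boolean cube, query-efficient versions of this search [5] solve our problem with about $2^k/\gamma$ queries.

In sensitivity analysis, $\mathsf{gain}(K)$ is an unnormalized closed Sobol' index. Owen [6] designs estimators for small indices, and Tissot and Prieur [7] share evaluations among many indices. For random examples, square-root dependence on the number of cells is classical in signal detection [8] and also governs feature selection [9]. Those lower bounds do not apply to membership queries.

The closest adaptive lower bounds concern tolerant junta testing. Chen and Patel [10] prove a bound $k^{\Omega(\log(1/\epsilon))}$ for gaps $\epsilon\ge2^{-O(k^{0.99})}$. Tal and Yuan [11] obtain the same form of bound for detecting a small correlation with a junta, in the same range. Both show that, for most candidate sets, no pair of queries is informative. In our range the explainer has many more queries than there are candidates, so we must measure how much each candidate reveals. To our knowledge, no previous adaptive bound multiplies the rate $1/\gamma$ by a factor exponential in $k$, or identifies the role of the alphabet.

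We use several standard tools: Gaussian priors as in [8], the variational formula for generalized least squares, and Fejér kernels. Our upper bound is included to show that the lower bound is sharp. It combines U-statistics [12], multilevel Monte Carlo [13], and influence pruning [1, 4] with linear combinations of noise operators, which also appear in junta testing [14, 15].

## 3 A Spectral Masking Framework

Classifiers map a product of $d\ge2$ finite alphabets to $\{-1,+1\}$, and $\mathcal D$ is a known product distribution with full support. Let $\mathsf{gain}^*=\max_{|K|\le k}\mathsf{gain}(K)$.

We write $Q(d,k,c,\gamma)$ for the least worst-case number of queries needed for the following task. For every such $\mathcal D$ with alphabets of size at most $c$, and every $f$ with $\mathsf{gain}^*\ge\gamma$, return with probability at least $2/3$ a set $K$ with $|K|\le k$ and $\mathsf{gain}(K)\ge\mathsf{gain}^*/2$. Proofs omitted from the main text are in Appendix A.

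### 3.1 Fourier Bases

Fix a real orthonormal basis $\phi_{i,0}=1,\phi_{i,1},\dots$ for each marginal, and put $\phi_s(x)=\prod_i\phi_{i,s_i}(x_i)$ [16]. The *degree* $|s|$ is the size of $\mathrm{supp}(s)=\{i:s_i\ne0\}$. The projection $f_K=\mathbb E[f\mid x_K]$ keeps the coefficients supported in $K$. Since $\mathsf{rel}(K)=(1+\|f_K\|_2^2)/2$ [1],
$$\mathsf{gain}(K)=\|f_K-f_\varnothing\|_2^2=\sum_{\varnothing\ne\mathrm{supp}(s)\subseteq K}\hat f(s)^2 .$$

Until Section 5, $\mathcal D$ is uniform on $[c]^d$. In that case, for every $x$ and $S$,
$$\sum_{\mathrm{supp}(s)=S}\phi_s(x)^2=(c-1)^{|S|}. \tag{1}$$

### 3.2 Masked Classifiers

Fix $k\ge1$, $c\ge2$ and $\eta\in(0,1]$. Put $u=\ln(1/\gamma)/k$, and assume that
$$u\ge C_0\,c^{1/4}/\eta \tag{2}$$
for a sufficiently large absolute constant $C_0$. Define
$$L=\lceil u^{24}\rceil,\quad d=Lk,\quad M=\lceil16c^{1/4}/\eta\rceil,\quad D=64kM,\quad \lambda=2000\gamma .$$
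By (2), we have $c\le u^4$, $1/\eta\le u$ and $M\le17u/C_0$. Consequently,
$$D\le \frac{ku}{100},\qquad 8M^2\le L^{1/8},\qquad \max\{ec,\ c/\eta^2\}\le L,\qquad eL\le e^{u/100}. \tag{3}$$
In particular, at most $(eLc)^k\le L^{2k}$ basis functions have degree at most $k$.

A *cell* is a pair $(K,a)$ with $|K|=k$ and $a\in[c]^K$. We identify it with $\{x:x_K=a\}$. Let $\mathcal H_K$ be the span of the $\phi_s$ with $\mathrm{supp}(s)\cap K=\varnothing$ and $k<|s|\le D$, with norm
$$\|h\|_{\mathcal H}^2=\sum_s\frac{\hat h(s)^2}{\omega_{|s|}},\qquad \omega_j=\gamma^{9/10}\frac{j!}{(dc)^j}.$$
Every cell receives its own random *mask*, and the masks are added together:
$$N^{K,a}=\sum_{\phi_s\in\mathcal H_K}\sqrt{\omega_{|s|}}\,g_{K,a,s}\,\phi_s,\qquad N(x)=\sum_{|K|=k}N^{K,x_K}(x).$$
The *null* law $\mathbb P_0$ and the *planted* laws $\mathbb P_K$ draw the classifier as follows:
$$\mathbb P_0:\ f(x)=\mathrm{sign}\big(N(x)+Z(x)\big),\qquad \mathbb P_K:\ f(x)=\mathrm{sign}\big(N(x)+\sqrt\lambda\,\xi(x_K)+Z(x)\big).$$
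All the $g_{K,a,s}$, $Z(x)$ and $\xi(a)$ are independent standard Gaussians. They are drawn once, so $f$ is a deterministic function. The spectrum of $N$ lies above degree $k$, so the masks barely affect the gains.

**Lemma 1.**

(i) Under $\mathbb P_0$, with probability at least $0.99$, we have $\|f_{K'}\|_2\le\gamma/2$ for all $|K'|\le k$. Under $\mathbb P_K$, the same holds with $f-\sqrt{2\lambda/\pi}\,\xi$ in place of $f$.

(ii) Under $\mathbb P_K$, with probability at least $0.9$, we have $\mathsf{gain}(K)\ge\gamma$, and $\mathsf{gain}(K')\le\gamma^{1+1/k}$ for all $|K'|\le k$ with $|K'\cap K|<k/\sqrt L$.

### 3.3 The Information of a Cell

Given a set $X$ of queries, let $\Sigma$ be the covariance matrix of $N^{K,a}(x)+Z(x)$ over the points $x\in X$ in the cell $(K,a)$. The *information* of the cell is
$$J_{K,a}(X)=\mathbf 1^\top\Sigma^{-1}\mathbf 1,$$
or zero if the cell contains no query. This is the Fisher information about a constant added to the cell. It is small whenever the mask can imitate a constant on the queried points, and it controls adaptive algorithms.

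**Lemma 2.**

(i) For every $P\in1+\mathcal H_K$,
$$J_{K,a}(X)\le\sum_{x\in X,\ x_K=a}P(x)^2+\|P-1\|_{\mathcal H}^2 .$$

(ii) Consider a randomized adaptive algorithm whose query set $X$ always has size $q$. Let $\mu_0$ and $\mu_K$ be the laws of its output under $\mathbb P_0$ and $\mathbb P_K$. Then
$$\mathrm{KL}(\mu_0\,\|\,\mu_K)\le3\lambda^2\,\mathbb E_0\sum_aJ_{K,a}(X)^2 .$$

## 4 A Lower Bound for Adaptive Explainers

Queries spread evenly over the cells give $\sum_aJ_{K,a}^2\approx q^2/c^k$. We show that no set of queries does much better on average over $K$.

The natural way to do better is to copy a fraction $\rho$ of the values of a base instance into every query. This sends a fraction $\rho^k$ of the queries to one cell, which helps once $\rho>c^{-1/2}$. However, such queries are also atypical outside $K$. A polynomial of degree $O(kc^{1/4})$ can recognize them, and the mask can use it to cancel the signal there.

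### 4.1 Cancelling the Signal on Atypical Queries

**Lemma 3.** For every $z_*\in[c^{-1/2},1]$, there is a polynomial $p$ of degree at most $D$ such that, for all $z\in[0,2]$ and $j\ge1$:

- (a) $0\le p(z)\le1$ and $p(z)^2z^k\le((1+\eta)z_*)^k$;
- (b) $1-p(z)\le(8M^2|z-z_*|)^{16k}$;
- (c) $|p^{(j)}(z)|\le j!\,7^D\,2^{-j}$.

A *score* is a function $z(x)=d^{-1/2}\sum_iw(i,x_i)$ with $w\ge0$ and $\sum_{i,v}w(i,v)^2\le1$. Scores take values in $[0,1]$, and an average of scores is a score. The fraction of values shared with a base instance is one example.

**Lemma 4.** For every cell $(K,a)$ and every score $z$, there is $P\in1+\mathcal H_K$ such that
$$\|P-1\|_{\mathcal H}^2\le H:=49^D\gamma^{-9/10},\qquad P(x)^2z(x)^k\le4e^{2\eta k}c^{-k/2}\quad\text{whenever }x_K=a .$$

### 4.2 Arbitrary Query Sets

An explainer may mix many base instances, or use none. The next lemma handles every query set by choosing a different score for each cell.

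**Lemma 5.** For every set $X$ of $q$ queries and a uniformly random $k$-set $K$,
$$\Big(\mathbb E_K\sum_aJ_{K,a}(X)^2\Big)^{1/2}\le4e^{3\eta k}c^{-k/2}q+e^kc^{k/2}H .$$

*Proof.* Let $\sigma=((i_1,a_1),\dots,(i_k,a_k))$ range over ordered cells, that is, sequences with distinct indices $i_l$. Let $J_\sigma$ be the information of the underlying cell. We bound the Euclidean norm of $(J_\sigma)$ by duality. Take $\beta_\sigma\ge0$ with $\sum_\sigma\beta_\sigma^2=1$. By continuity, we may assume that every $\beta_\sigma$ is positive.

View $\beta^2$ as a probability distribution on sequences. Let $w_{\sigma,l}(i,v)^2$ be the conditional probability that the $l$-th entry is $(i,v)$, given that the first $l-1$ entries are those of $\sigma$. Taking nonnegative square roots, the chain rule gives
$$\beta_\sigma=\prod_{l=1}^k w_{\sigma,l}(i_l,a_l).$$
Let $z_{\sigma,l}$ be the score defined by $w_{\sigma,l}$. It is positive and depends only on the first $l-1$ entries of $\sigma$.

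Now fix $x$. The numbers $w_{\sigma,l}(i,x_i)/(\sqrt d\,z_{\sigma,l}(x))$ sum to one over $i$. They are therefore the transition probabilities of a process that builds, one entry at a time, an ordered cell containing $x$. Summing over its outcomes gives
$$\sum_{\sigma\ni x}\frac{\beta_\sigma}{\prod_lz_{\sigma,l}(x)}=d^{k/2}. \tag{4}$$

Let $P_\sigma$ be given by Lemma 4 for the cell $\sigma$ and the score $\frac1k\sum_lz_{\sigma,l}$. The AM–GM inequality shows that, on this cell,
$$P_\sigma(x)^2\le\frac{4e^{2\eta k}c^{-k/2}}{\prod_lz_{\sigma,l}(x)} .$$
Lemma 2(i), identity (4), and the bound $\sum_\sigma\beta_\sigma\le(dc)^{k/2}$ now yield
$$\sum_\sigma\beta_\sigma J_\sigma\le\sum_{x\in X}\sum_{\sigma\ni x}\beta_\sigma P_\sigma(x)^2+H\sum_\sigma\beta_\sigma\le d^{k/2}\big(4e^{2\eta k}c^{-k/2}q+c^{k/2}H\big).$$
So the right side bounds $(\sum_\sigma J_\sigma^2)^{1/2}$. Finally,
$$\sum_\sigma J_\sigma^2=d(d-1)\cdots(d-k+1)\;\mathbb E_K\sum_aJ_{K,a}^2,$$
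and the falling product is at least $d^k(1-1/L)^k\ge d^ke^{-2\eta k}$. ∎

We can now prove the main result.

**Theorem 1.** Let $k\ge1$, $c\ge2$, $\eta\in(0,1]$ and $\gamma$ satisfy (2). Let $\mathcal D$ be uniform on $[c]^d$, with $d\ge k\lceil u^{24}\rceil$. Consider any randomized adaptive explainer that returns at most $k$ features and makes
$$q\le10^{-6}\,e^{-3\eta k}\,\frac{c^{k/2}}{\gamma}$$
queries. There is a classifier with $\mathsf{gain}^*\ge\gamma$ on which the explainer returns a set of gain larger than $\gamma^{1+1/k}$ with probability at most $1/20$.

Here $\gamma^{1+1/k}=e^{-u}\gamma$, which is much smaller than $\gamma/2$.

*Proof.* Additional features can be made irrelevant, so take $d=Lk$. We may assume that the explainer makes exactly $q$ distinct queries. By (3),
$$\lambda e^kc^{k/2}H=2000\,\gamma^{1/10}\,49^De^kc^{k/2}\le2000\,e^{-ku/20}\le0.002 .$$
The bound on $q$ gives $4\lambda e^{3\eta k}c^{-k/2}q\le0.008$.

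The law of the query set under $\mathbb P_0$ does not depend on $K$. Lemmas 2(ii) and 5 therefore give $\mathbb E_K\mathrm{KL}(\mu_0\|\mu_K)\le3\cdot10^{-4}$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_K\,\mathrm{TV}(\mu_0,\mu_K)\le0.013 . \tag{5}$$

Let $K'$ be the output, and call $|K'\cap K|\ge k/\sqrt L$ a *hit*. Under $\mathbb P_0$, the output is independent of $K$, so $\mathbb E|K'\cap K|\le k/L$. A hit then has probability at most $L^{-1/2}$. By (5), it has probability at most $0.02$ when $K$ is uniform and $f\sim\mathbb P_K$.

Conditionally on the event of Lemma 1(ii), a hit has probability at most $0.02/0.9<1/20$. Some fixed pair $(K,f)$ in that event thus has hit probability below $1/20$. For this pair, $\mathsf{gain}^*\ge\gamma$, and exceeding gain $\gamma^{1+1/k}$ requires a hit. ∎

The construction also applies when accuracy replaces relevance. Let $\mathrm{corr}_k(f)=\max_{|K|\le k}\mathbb E|f_K|$ be the largest correlation of $f$ with a Boolean $k$-junta.

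**Corollary 1.** Under the hypotheses of Theorem 1, let $\tau=\sqrt\gamma/2$. No algorithm with $q$ queries distinguishes $\mathrm{corr}_k(f)\ge\tau$ from $\mathrm{corr}_k(f)\le2\tau^2$ with probability $2/3$.

The distance from $f$ to $k$-juntas is $(1-\mathrm{corr}_k(f))/2$. Taking $\eta=1/k$, estimating this distance on the Boolean cube to additive error $\epsilon\le e^{-Ck^2}$ requires $\Omega(2^{k/2}/\epsilon^2)$ adaptive queries. Taking $\eta=1$ and $c=\lfloor(u/C_0)^4\rfloor$ gives $\Omega_k(\epsilon^{-2}\ln^{2k}(1/\epsilon))$ for unrestricted alphabets.

## 5 A Matching Explanation Algorithm

We estimate $\sqrt{\mathsf{gain}(K)}$ for all $K$ from shared batches of queries. In this section $\mathcal D$ is any product distribution with full support, and $\zeta\in(0,1/2)$. For small alphabets, a classical U-statistic is enough.

**Lemma 6.** From $O(c^{k/2}/\zeta^2)$ random examples, one can estimate $\sqrt{\mathsf{gain}(K)}$ within $\zeta$, with probability at least $3/4$ for each $|K|\le k$.

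For large alphabets, we evaluate projections at random base instances. The next lemma allocates the effort among these instances.

**Lemma 7.** Suppose that, for any $x$, one can draw independent copies of a variable $Y$ with $\mathbb E[Y\mid x]=g(x)$ and $\mathbb E[Y^2\mid x]\le V$, where $V\ge1$. Let $\bar g$ be $g$ clipped to $[-2,2]$. Then $\|\bar g\|_2$ can be estimated within $\zeta$, with probability at least $3/4$, from $O(V\zeta^{-2}\ln^3(1/\zeta))$ draws. The sampling schedule depends only on $V$ and $\zeta$.

A *$\rho$-copy* of $x$ is a pair $(A,y)$. The set $A$ contains each feature independently with probability $\rho$. The instance $y$ equals $x$ on $A$ and is resampled from $\mathcal D$ elsewhere. Extrapolating to $\rho=0$ removes the contribution of the features outside $K$.

**Lemma 8.** Let $m=\lceil5k+\log_2(1/\zeta)\rceil$. Given $x$, a single two-query experiment produces variables $Y_K$, for all $|K|\le k$, such that
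$$\big\|\mathbb E[Y_K\mid x]-(f_K-f_\varnothing)\big\|_2\le\zeta,\qquad \mathbb E[Y_K^2\mid x]\le4(29m/k)^{2k}.$$

**Algorithm 1.** Set $\zeta=\sqrt\gamma/20$. Each estimate below is a median over independent batches.

1. *Feature pruning (optional; otherwise $I=[d]$).* Put $\rho=1-1/(2k)$. For a $\rho$-copy $(A,y)$ of $x$, define
$$Y_i=f(y)\,\frac{\mathbb I[i\in A]-\rho}{\rho(1-\rho)},\qquad g_i(x)=\mathbb E[Y_i\mid x].$$
Estimate every $\|g_i\|_2$ within $\zeta/\sqrt k$ by Lemma 7. Let $I$ contain the features whose estimate is at least $2\zeta/\sqrt k$.
2. *Gain estimation.* Use Lemma 6, or Lemmas 7 and 8, whichever needs fewer queries.
3. *Subset selection.* Return the set $K\subseteq I$ with $|K|\le k$ that has the largest estimate.

**Theorem 2.** Let $\gamma\le1/2$, $u=\ln(1/\gamma)/k$, and $\mathsf{gain}^*\ge\gamma$. With probability at least $1-\delta$, Algorithm 1 returns a set of gain at least $\mathsf{gain}^*/2$. Without pruning, it makes
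$$O\Big(\frac{k\ln d+\ln(1/\delta)}{\gamma}\cdot\min\big\{c^{k/2},\ (C(1+u))^{2k}\ln^3(1/\gamma)\big\}\Big)$$
non-adaptive queries, where $C$ is an absolute constant.

Pruning adds $O(k^2\gamma^{-1}\ln^3(k/\gamma)\ln(d/\delta))$ queries. It makes the running time polynomial in $d$, $(k/\gamma)^k$ and $\ln(1/\delta)$, assuming unit-cost access to $f$ and to the marginals.

**Corollary 2.** There is an absolute constant $C$ with the following property. Let $c\ge2$, $u=\ln(1/\gamma)/k\ge C$, $d\ge k\lceil u^{24}\rceil$, and $\Lambda=\min\{\sqrt c,u^2\}$. Then
$$\frac{(\Lambda/C)^k}{\gamma}\ \le\ Q(d,k,c,\gamma)\ \le\ \frac{(C\Lambda)^k}{\gamma}\,\ln^3(1/\gamma)\,\ln d .$$
If also $u\ge Ckc^{1/4}$, then
$$\frac{c^{k/2}}{C\gamma}\ \le\ Q(d,k,c,\gamma)\ \le\ \frac{C\,c^{k/2}\,k\ln d}{\gamma}.$$

*Proof.* The upper bounds follow from Theorem 2. For the first lower bound, apply Theorem 1 with $\eta=1$ and alphabet size $\min\{c,\lfloor(u/C_0)^4\rfloor\}\ge2$. For the second, apply it with $\eta=1/k$. ∎

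## 6 Limitations and Perspectives

We have determined the cost of finding a weak global explanation. Below the threshold $c\asymp(\ln(1/\gamma)/k)^4$, high-degree interactions can neutralize the agreements that membership queries create. Above it, a bounded classifier lacks the energy to do so.

Our results have two main limitations. First, the lower bound requires $\gamma\le e^{-Ck}$, with a large unoptimized constant, so it says nothing about constant gain. It also concerns guarantees relative to the optimal gain. For the additive problem of [1] it implies $\Omega(c^{k/2}/\epsilon)$, but in its range of validity this is below the usual $\epsilon^{-2}$ cost of comparing two strong explanations. For the accuracy objective of Corollary 1, the bound does exceed $\epsilon^{-2}$.

Second, some gaps remain. For fixed $k$ and unrestricted alphabets, the exponent of $\ln(1/\gamma)$ lies between $2k$ and $2k+3$, leaving aside the factor $\ln d$. For accuracy on small alphabets, we do not know whether $c^{k/2}$ can be raised toward $c^k$. Such a bound would separate the costs of relevance and accuracy.

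## A Technical Appendix: Remaining Proofs

### A.1 Masked Classifiers

**Proof of Lemma 1.** By (1) and (3), the variance of $N(x)$ is at most
$$\binom dk\sum_{j=k+1}^{D}\omega_j\frac{(dc)^j}{j!}\le(eL)^kD\,\gamma^{9/10}\le\gamma^{4/5}.$$
Moreover, $N$ is a combination of functions $\mathbb I[x_K=a]\phi_s(x)$ with $\phi_s\in\mathcal H_K$. Every Fourier component of such a function has support containing $\mathrm{supp}(s)$. Thus the projection of $N$ on any set of at most $k$ features vanishes.

(i) Write $f=\mathrm{sign}(U+Z)$, where $U=N$ or $U=N+\sqrt\lambda\,\xi$. Each $U(x)$ is a centered Gaussian of variance at most $2\gamma^{4/5}$. With $\Phi$ the normal distribution function, decompose
$$f=\sqrt{2/\pi}\,U+E_1+E_2,\qquad E_2=f-(2\Phi(U)-1).$$
Taylor's formula gives $|E_1|\le|U|^3$, so $\mathbb E\|E_1\|_2^2\le120\gamma^{12/5}$.

Given $U$, the values of $E_2$ are independent and centered, with variance at most one. Each Fourier coefficient of $E_2$ therefore has second moment at most $c^{-d}$. Its expected energy up to degree $k$ is at most $L^{2k}2^{-Lk}\le\gamma^3$.

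By Markov's inequality, with probability at least $0.99$, the part of $E_1+E_2$ of degree at most $k$ has norm at most $\gamma/2$. This proves (i).

(ii) Let $\xi_{K'}$ be the projection of the function $x\mapsto\xi(x_K)$ on $K'$. On the event in (i), for all $|K'|\le k$,
$$\Big|\sqrt{\mathsf{gain}(K')}-\sqrt{2\lambda/\pi}\,\|\xi_{K'}-\xi_\varnothing\|_2\Big|\le\gamma/2. \tag{6}$$

The variable $c^k\|\xi-\xi_\varnothing\|_2^2$ is chi-squared with $r=c^k-1\ge c^k/2$ degrees of freedom. Apply the Chernoff bound $\mathbb P[\chi_r^2\le vr]\le(ev)^{r/2}$ with $v=0.002$. Except with probability $0.08$, we get $\|\xi-\xi_\varnothing\|_2^2\ge10^{-3}$. Then (6) gives
$$\sqrt{\mathsf{gain}(K)}\ge\sqrt{4\gamma/\pi}-\gamma/2\ge\sqrt\gamma .$$

Let $T$ be the energy of $\xi$ in degrees $1\le j<k/\sqrt L$. Each coefficient of $\xi$ on $K$ has variance $c^{-k}$, so
$$\mathbb ET=\mathbb P\big[1\le\mathrm{Bin}(k,1-1/c)<k/\sqrt L\big].$$
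This is zero if $k\le\sqrt L$. Otherwise Hoeffding's inequality bounds it by $e^{-k/8}\le e^{-\sqrt L/8}$. Hence $\lambda T\le\gamma e^{-u}/4$, except with probability $0.01$.

If $|K'\cap K|<k/\sqrt L$, then $\|\xi_{K'}-\xi_\varnothing\|_2^2\le T$, and (6) gives
$$\sqrt{\mathsf{gain}(K')}\le\tfrac12\sqrt{\gamma^{1+1/k}}+\gamma/2\le\sqrt{\gamma^{1+1/k}} .$$
The three failure probabilities sum to at most $0.1$. ∎

**Proof of Lemma 2.** (i) Let $B$ have entries $B_{x,s}=\sqrt{\omega_{|s|}}\phi_s(x)$, indexed by the queries in the cell and the basis of $\mathcal H_K$. With $G=[\,I\ \ B\,]$, we have $\Sigma=GG^\top$. Put $v_s=\hat P(s)/\sqrt{\omega_{|s|}}$ and $w=(\mathbf 1+Bv,\,-v)$. Then $Gw=\mathbf 1$. Since $G^\top(GG^\top)^{-1}G$ is an orthogonal projection, $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\|w\|^2$. This is the claim.

(ii) Condition on the algorithm's coins and on all masks $N^{K',a}$ with $K'\ne K$. These have the same law under both hypotheses. Let $y_r$ be the real number whose sign answers the $r$-th query, minus the conditioned masks. The output is a function of $y$, so it suffices to bound the divergence between the two laws of $y$.

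The $r$-th query is determined by $y_1,\dots,y_{r-1}$. By the chain rule, the density of $y$ is therefore the Gaussian density associated with the realized query sequence, evaluated at $y$. This density factorizes over the cells of $K$.

For one cell, let $y_a$ be its observations, $\Sigma_a$ the covariance matrix of Section 3.3, $J_a=J_{K,a}(X)$, and $V_a=\mathbf 1^\top\Sigma_a^{-1}y_a$. Adding a constant $h$ on this cell multiplies the density by $\exp(hV_a-h^2J_a/2)$. Hence
$$\mathbb E_0\exp(hV_a-h^2J_a/2)=1\qquad\text{for all }h\in\mathbb R .$$
Since $0\le J_a\le q$, the variable $V_a$ has all exponential moments, and we may expand in $h$. The coefficients of $h^2$ and $h^4$ give
$$\mathbb E_0V_a^2=\mathbb E_0J_a,\qquad \mathbb E_0V_a^4=6\,\mathbb E_0[J_aV_a^2]-3\,\mathbb E_0J_a^2 .$$
By Cauchy–Schwarz, $(\mathbb E_0[J_aV_a^2])^2\le\mathbb E_0J_a^2\cdot6\,\mathbb E_0[J_aV_a^2]$. Thus $\mathbb E_0[J_aV_a^2]\le6\,\mathbb E_0J_a^2$.

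Integrating over the independent shifts $h=\sqrt\lambda\,\xi(a)$ gives the planted likelihood ratio
$$\prod_a(1+\lambda J_a)^{-1/2}\exp\Big(\frac{\lambda V_a^2}{2(1+\lambda J_a)}\Big).$$
Its negative logarithm is at most $\frac12\sum_a(\lambda J_a-\lambda V_a^2+\lambda^2J_aV_a^2)$. The null expectation of this sum is at most $3\lambda^2\sum_a\mathbb E_0J_a^2$. Averaging over the conditioned variables completes the proof. ∎

### A.2 The Lower Bound

We use two classical inequalities [17]. Let a polynomial of degree at most $n$ be bounded by one in modulus on $[-1,1]$. Then its derivative is bounded by $n^2$ on that interval (Markov). Its modulus at any $w\in\mathbb C$ is at most $(|w|+\sqrt{|w|^2+1})^n$ (Bernstein).

**Proof of Lemma 3.** Write $z=2\sin^2\alpha$ and $z_*=2\sin^2\alpha_*$, with angles in $[0,\pi/2]$. Let
$$F(\alpha)=\Big(\frac{\sin M\alpha}{M\sin\alpha}\Big)^2,\qquad r(z)=1-\big(1-F(\alpha-\alpha_*)\big)\big(1-F(\alpha+\alpha_*)\big).$$
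The last expression is an even trigonometric polynomial in $2\alpha$ of degree at most $2M$. Since $\cos2\alpha=1-z$, it is a polynomial in $z$ of degree at most $2M$. Also $0\le r\le1$ on $[0,2]$, and $r(z_*)=1$. Markov's inequality for $2r-1$ gives
$$1-r(z)\le2M^2|z-z_*|.$$

Suppose that $z\ge(1+\eta)z_*$. Then $\sqrt z-\sqrt{z_*}\ge\eta\sqrt z/4$. Using $|\sin(\alpha\pm\alpha_*)|\ge\sin\alpha-\sin\alpha_*$ and $M\ge16/(\eta\sqrt{z_*})$, we obtain
$$r(z)\le F(\alpha-\alpha_*)+F(\alpha+\alpha_*)\le\frac{4}{M^2(\sqrt z-\sqrt{z_*})^2}\le\frac{z_*}{4z}.$$

Define $p(z)=\mathbb P[\mathrm{Bin}(32k,r(z))\ge16k]$. This is a polynomial of degree at most $D$ with values in $[0,1]$ on $[0,2]$. Union bounds give
$$p\le(4r)^{16k},\qquad 1-p\le(4(1-r))^{16k}.$$
The first proves (a) for $z\ge(1+\eta)z_*$, and (a) is immediate for smaller $z$. The second proves (b).

By Bernstein's inequality, $|p|\le(3+\sqrt{10})^D\le7^D$ on every circle of radius two centered in $[0,2]$. Cauchy's estimate gives (c). ∎

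**Proof of Lemma 4.** We work on the cell, whose free coordinates are those outside $K$. By Cauchy–Schwarz, the mean of $z$ on the cell is at most
$$z_*:=c^{-1/2}+L^{-1/2}\le\min\{1,\ (1+\eta)c^{-1/2}\}.$$
Put $\tilde z=z+z_*-\mathbb Ez$. Then $z\le\tilde z\le2$ and $\mathbb E\tilde z=z_*$.

Up to a constant, $\tilde z$ is the sum of the independent variables $y_i(x_i)=d^{-1/2}w(i,x_i)$ for $i\notin K$. Their squared ranges sum to at most $1/d$, and their variances sum to at most $1/(dc)$.

Take $p$ from Lemma 3 and set $P_0=p(\tilde z)$, which has Fourier degree at most $D$. Let $R$ be the part of $P_0-1$ of degree at most $k$. Then $P=P_0-R$ belongs to $1+\mathcal H_K$.

*Pointwise bound.* By Hoeffding's inequality, $|\tilde z-z_*|\le L^{-1/4}$ except with probability $2e^{-2k\sqrt L}$. When this inequality holds, Lemma 3(b) and (3) give $1-P_0\le L^{-2k}$. Hence
$$\|R\|_2\le\|P_0-1\|_2\le2L^{-2k}.$$
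By (1) and Cauchy–Schwarz, $\max|R|\le L^k\|R\|_2\le2L^{-k}\le c^{-k/4}$. Lemma 3(a) now gives
$$|P|\,z^{k/2}\le p(\tilde z)\,\tilde z^{k/2}+c^{-k/4}\le2e^{\eta k}c^{-k/4}.$$

*Norm bound.* For $|S|=j\ge1$, the component of $P_0$ with support exactly $S$ is
$$\mathbb E_{x'}\sum_{T\subseteq S}(-1)^{j-|T|}P_0(x_T,x'_{\bar T}),$$
where $x'$ is an independent uniform point of the cell. The inner sum is an iterated finite difference of $p$, with steps $y_i(x_i)-y_i(x_i')$ and all arguments in $[0,2]$. Its modulus is at most
$$\max_{[0,2]}|p^{(j)}|\ \prod_{i\in S}|y_i(x_i)-y_i(x_i')|.$$
By Jensen's inequality and Lemma 3(c), the energy of $P_0$ in degree $j$ is at most
$$(j!\,7^D2^{-j})^2\sum_{|S|=j}\prod_{i\in S}2\,\mathrm{Var}(y_i)\ \le\ (j!\,7^D2^{-j})^2\,\frac{(2/(dc))^j}{j!}\ =\ 2^{-j}H\omega_j .$$
Dividing by $\omega_j$ and summing over $j>k$ gives $\|P-1\|^2_{\mathcal H}\le H$. ∎

**Proof of Corollary 1.** By Lemma 1(i), the null classifier has $\mathrm{corr}_k(f)\le\gamma/2=2\tau^2$ with probability at least $0.99$.

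Under $\mathbb P_K$, the expected fraction of cells with $|\xi(a)|\le0.05$ is at most $0.04$. With probability at least $0.92$, this fraction is at most one half, so the mean of $|\xi|$ is at least $0.025$. By Lemma 1(i), with probability at least $0.9$,
$$\mathbb E|f_K|\ge0.025\sqrt{2\lambda/\pi}-\gamma/2\ge\tau .$$
A correct tester would accept with probability at least $0.6$ under every $\mathbb P_K$, and at most $0.35$ under $\mathbb P_0$. This contradicts (5), whose proof applies to any type of output. ∎

### A.3 The Explanation Algorithm

We use the following elementary fact. If $\Gamma\ge0$, then
$$|\hat\Gamma-\Gamma|\le\zeta\max\{\sqrt\Gamma,\zeta\}\quad\Longrightarrow\quad\Big|\sqrt{\max\{\hat\Gamma,0\}}-\sqrt\Gamma\Big|\le\zeta . \tag{7}$$

**Proof of Lemma 6.** Average the kernel
$$\Psi(x,x')=f(x)f(x')\Big(\frac{\mathbb I[x_K=x'_K]}{\mathcal D(x_K)}-1\Big)$$
over all pairs among $q$ examples. We have $\mathbb E[\Psi\mid x]=f(x)(f_K(x)-f_\varnothing)$. The mean and the second moment of this conditional expectation both equal $\Gamma=\mathsf{gain}(K)$. Also $\mathbb E\Psi^2\le c^k$.

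The average is therefore unbiased, with variance at most $4\Gamma/q+2c^k/(q(q-1))$ [12]. Chebyshev's inequality and (7) give the result. ∎

**Proof of Lemma 7.** Let $\Gamma=\|\bar g\|_2^2$, $\Delta=\max\{\sqrt\Gamma,\zeta\}$, and $n=\lceil\log_2(100/\zeta)\rceil$.

A median of means of $O(Vt^{-2}\ln(1/\delta_0))$ draws has error at most $t$ with probability at least $1-\delta_0$ (see [1, Appendix A]). For $0\le l\le n$, we can thus use $O(V4^ln)$ draws at $x$ to obtain $\tilde g_l\in[-2,2]$ within $2^{-l}$ of $\bar g(x)$, except with probability $16^{-n}$.

Put $v_l=\max\{|\tilde g_l|-2^{-l},0\}^2$ and $v_{-1}=0$. When the estimate is accurate, $0\le\bar g^2-v_l\le4\cdot2^{-l}|\bar g|$. In all cases, $|\bar g^2-v_l|\le4$. Consequently, for $x\sim\mathcal D$,
$$\mathbb E(\bar g^2-v_l)^2\le32\cdot4^{-l}\Delta^2 .$$
This also holds for $l=-1$, since $\mathbb E\bar g^4\le4\Gamma$.

For each $0\le l\le n$, average $v_l-v_{l-1}$ over $\lceil C_1n4^{-l}\zeta^{-2}\rceil$ fresh instances, and add these averages. The sum has mean $\mathbb Ev_n$, which is within $\zeta\Delta/10$ of $\Gamma$. Its variance is $O(\zeta^2\Delta^2/C_1)$. For a large constant $C_1$, Chebyshev's inequality and (7) give the required accuracy. The number of draws is $O(Vn^3\zeta^{-2})$. ∎

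**Proof of Lemma 8.** Put $v=k/m\le1/5$. Let $\rho_0<\dots<\rho_m$ be the extremal points of the degree-$m$ Chebyshev polynomial $T$ of the interval $[v^2/2,\,1/2]$. Let $w_0,\dots,w_m$ be the Lagrange weights for evaluation at zero. Both $w_r$ and $T(\rho_r)=\pm1$ alternate in sign, so
$$B:=\sum_r|w_r|=|T(0)|\le\Big(\frac{1+v}{1-v}\Big)^m\le e^{3k}.$$
Let $\psi(j)=\sum_rw_r\rho_r^j$. Then $\psi(0)=1$, and $\psi(j)=0$ for $1\le j\le m$. For $j>m$, we have $|\psi(j)|\le e^{3k}2^{-m}\le\zeta$.

Draw $r$ with probability $|w_r|/B$, a $\rho_r$-copy $(A,y)$ of $x$, and an independent $y'\sim\mathcal D$. Set
$$Y_K=B\,\mathrm{sign}(w_r)\,\rho_r^{-|K|}\,\mathbb I[K\subseteq A]\,\big(f(y)-f(y')\big).$$
Then $\mathbb E[Y_K^2\mid x]\le4B^2\rho_0^{-k}\le4(29m/k)^{2k}$, and
$$\mathbb E[Y_K\mid x]=\sum_{s\ne0}\psi\big(|\mathrm{supp}(s)\setminus K|\big)\hat f(s)\phi_s(x).$$
By Parseval's identity, this function is within $\zeta$ of $f_K-f_\varnothing$ in the $2$-norm. ∎

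**Proof of Theorem 2.** *Estimation.* Since $|f_K-f_\varnothing|\le2$, clipping does not increase the error in Lemma 8. Either method thus estimates each $\sqrt{\mathsf{gain}(K)}$ within $2\zeta$ with probability at least $3/4$. Medians over $O(k\ln d+\ln(1/\delta))$ batches make all these estimates accurate with probability at least $1-\delta/2$. The queries depend neither on $K$ nor on earlier answers. Their number follows from Lemmas 6–8 and $m/k=O(1+u)$.

*Pruning.* We have $\mathbb E[Y_i^2\mid x]\le4k$ and
$$g_i(x)=\mathbb E[f(y)\mid x,\,i\in A]-\mathbb E[f(y)\mid x,\,i\notin A]=\sum_{s_i\ne0}\rho^{|s|-1}\hat f(s)\phi_s(x).$$
In particular $|g_i|\le2$. With $O(\ln(d/\delta))$ shared batches, Lemma 7 makes all pruning estimates accurate with probability at least $1-\delta/2$, at the stated cost.

Every retained feature then has $\|g_i\|_2^2\ge\zeta^2/k$. Since $\sum_i\|g_i\|_2^2\le\max_jj\rho^{2j-2}\le2k$, we get $|I|\le2k^2/\zeta^2$.

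Every discarded feature has $\|g_i\|_2^2\le9\zeta^2/k$. Since $\rho^{2k-2}\ge1/3$, the coefficients of degree at most $k$ that involve it have energy at most $27\zeta^2/k$. Intersecting an optimal set with $I$ therefore loses at most $27\zeta^2\le0.07\,\mathsf{gain}^*$.

*Selection.* With or without pruning, the returned set satisfies
$$\sqrt{\mathsf{gain}(K)}\ge\sqrt{0.93\,\mathsf{gain}^*}-4\zeta\ge0.76\sqrt{\mathsf{gain}^*},$$
so $\mathsf{gain}(K)\ge\mathsf{gain}^*/2$.

With pruning, at most $(1+800k^2/\gamma)^k$ sets are examined. Each takes time polynomial in $d$ and the number of queries. Since $(1+u)^{2k}\le\gamma^{-2}$, the total is polynomial in $d$, $(k/\gamma)^k$ and $\ln(1/\delta)$. ∎
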